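\documentclass[10pt,final,conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gcan}{\Gamma^{\text{can}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dep}{dep}

\begin{document}

\title{Finite Regret and Redundancy in\\ Exponential Families of Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Preliminaries}

Fix a probability measure $Q$ on $\R^d$ that is not concentrated on an affine hyperplane. Put $Z(\beta)=\int e^{\beta\cdot x}\,dQ$, $\Lambda=\log Z$ and $\Gcan=\{\beta\mid Z(\beta)<\infty\}$. We study the \emph{exponential family}
\begin{equation}
p_\beta(x)=\frac{dP_\beta}{dQ}(x)=e^{\beta\cdot x-\Lambda(\beta)},\quad\beta\in\Gamma=\Gcan\cap T,
\end{equation}
where $T$ is closed and convex and $\Gamma$ has interior points. The family is \emph{full} if $T=\R^d$. It is \emph{left-truncated} if $d=1$ and $T=[b,\infty)$ with $b$ interior to $\Gcan$. Any member can serve as base measure, so we take $0$ to be interior to $\Gamma$. We assume neither regularity nor steepness. Logarithms are natural, and $D(\beta\Vert\gamma)$ stands for the information divergence $D(P_\beta\Vert P_\gamma)$.

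For sample size $n$, the \emph{Shtarkov integral} and the \emph{minimax redundancy} are
\begin{align}
S_n&=\int\sup_{\beta\in\Gamma}\prod_{i=1}^np_\beta(x_i)\,dQ^n,\\
C_n&=\inf_R\sup_{\beta\in\Gamma}D(P_\beta^n\Vert R),
\end{align}
and we write $S=S_1$. The minimax regret equals $\log S_n$ \cite{Shtarkov}, and $C_n\le\log S_n$. The capacity of the channel $\beta\mapsto P_\beta$ equals $C_1$, finite or not \cite{Haussler97}. The \emph{Bhattacharyya distance} $B(\beta,\gamma)=-\log\int\sqrt{p_\beta p_\gamma}\,dQ$ is given by
\begin{equation}
B(\beta,\gamma)=\frac{\Lambda(\beta)+\Lambda(\gamma)}2-\Lambda\Big(\frac{\beta+\gamma}2\Big).
\end{equation}

Let $h(x)=\sup_{\beta\in\Gamma}\beta\cdot x$. Let $K$ be the recession cone of the closure $\bar\Gamma$, that is, the set of $u$ with $\bar\Gamma+u\subseteq\bar\Gamma$. The \emph{corners} of $\Gamma$ are the extreme points of $\bar\Gamma\cap(K\cap-K)^\perp$. If $\bar\Gamma$ contains no line, they are just its extreme points. Every point of $\bar\Gamma$ is a convex combination of corners plus an element of $K$ \cite[Thm.~18.5]{Rockafellar}. Intervals, polyhedra and translates of arbitrary convex cones have finitely many corners.

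Let $s(u)$ be the $Q$-essential supremum of $u\cdot x$, and let $m(u)=Q\{x\mid u\cdot x=s(u)\}$, which is $0$ if $s(u)=\infty$. We call $a\in\R^d$ \emph{deep} if its half-space depth $\dep(a)=\inf_uQ\{x\mid u\cdot x\ge u\cdot a\}$ is positive.

When $\Gamma$ is a compact subset of the interior of $\Gcan$, the regret is $\frac d2\log n+O(1)$; see \cite{Rissanen} and, for a recent treatment, \cite{TB}. Without this restriction, the first question is whether regret and redundancy are finite at all. Gr\"unwald and Harremo\"es \cite[Thm.~1]{GH}, \cite{GHisit} answered it for left-truncated families on the line. There the two are finite together, and finiteness can be read off from divergences at the right end of $\Gamma$. They also point out that in higher dimension the redundancy can be finite while the regret is not. The later work on this question that we know of \cite{BBGH,Harremoes} concerns the Jeffreys integral and does not identify the families that keep the equivalence. We determine exactly which parameter spaces keep it, in every dimension. We then give necessary and sufficient conditions for finite regret and for finite redundancy that apply to every family.

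\section{Results}

\begin{theorem}\label{thm:main}
Let $d$ be arbitrary and let $\Gamma$ have finitely many corners. Then each of the following conditions implies all the others.
\begin{enumerate}
\item $S<\infty$.
\item The minimax regret is finite for every $n$ and is at most $d\log n+O(1)$.
\item $C_1<\infty$.
\item Some distribution $R$ has $\sup_{\beta\in\Gamma}D(P_\beta\Vert R)<\infty$.
\item Such an $R$ can be found among the finite mixtures of members of the family.
\item The capacity of $\beta\mapsto P_\beta$ is finite.
\item There is $c<\infty$ such that every unit vector $u$ satisfies
\[
\lim_{t\uparrow t_u}D(0\Vert tu)<\infty\quad\text{or}\quad\lim_{t\uparrow t_u}D(tu\Vert0)\le c,
\]
where $t_u=\sup\{t\mid tu\in\Gamma\}$.
\item $\sup_{\beta\in\Gamma}B(\beta,\beta_0)<\infty$ for some $\beta_0\in\Gamma$.
\item $\Gamma$ is closed and $\inf_{u\in K}m(u)>0$.
\item There are $c<\infty$ and $\gamma_1,\dots,\gamma_k\in\Gamma$ such that $p_\beta\le c\sum_jp_{\gamma_j}$ on the support of $Q$ for all $\beta\in\Gamma$.
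\end{enumerate}
When they hold, the $\gamma_j$ can be taken to be the corners. If, moreover, at most one corner has no finite mean, a single member suffices in (5).
\end{theorem}

Conditions (1)--(7) are numbered as in \cite{GH}, and Section~\ref{sec:main} shows that the theorem proved there is a special case. Theorem~\ref{thm:main} covers every 1-dimensional family, with no truncation. Mixtures are then needed in (5). For $Q$ with density proportional to $e^{-|x|}(1+|x|)^{-2}$ we have $\Gcan=[-1,1]$, and (9) holds. But $P_1$ and $P_{-1}$ have infinite means, so $D(\pm1\Vert\gamma)=\infty$ unless $\gamma=\pm1$.

The hypothesis on the corners is the best possible.

\begin{theorem}\label{thm:converse}
In every family $(10)\Rightarrow(5)\Rightarrow(4)$ and
\begin{gather*}
(10)\Rightarrow(1)\Leftrightarrow(2)\Rightarrow(3)\Leftrightarrow(4)\Leftrightarrow(6),\\
(6)\Rightarrow(8)\Rightarrow(7)\Leftrightarrow(9).
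\end{gather*}
In particular, all ten conditions fail if $\Gamma$ is not closed.

Let $G\subseteq\R^d$ be any closed convex set with $0$ in its interior and infinitely many corners. Then there are full families with $\Gcan=G$ of each of the following kinds.
\begin{enumerate}
\item[(a)] The regret is finite, but (5) and (10) fail.
\item[(b)] The redundancy is finite, the regret is infinite, and $\liminf_nC_n/n>0$.
\item[(c)] Condition (8) holds, but the redundancy is infinite.
\item[(d)] Condition (7) holds, but (8) fails.
\end{enumerate}
\end{theorem}

Thus finite redundancy implies finite regret for all full families with a given canonical parameter space \emph{if and only if} that space is not closed or has finitely many corners. Outside exponential families, the behaviour in (b) is known from \cite[Examples 1 and 2]{HS}. Our construction realizes a class of that type on every $G$ with infinitely many corners.

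For such parameter spaces, regret and redundancy need separate criteria. The one for regret does not involve $Z$.

\begin{theorem}\label{thm:regret}
In every family, $S<\infty$ if and only if there is a finite set $A$ of deep points with
\begin{equation}\label{eq:test}
\int\exp\Big(\min_{a\in\conv A}h(x-a)\Big)\,dQ<\infty.
\end{equation}
Furthermore,
\begin{equation}\label{eq:growth}
S_n\le\binom nd S^d\qquad(n\ge d).
\end{equation}
For each $d$ there is a full family with one corner, $S<\infty$ and $\log S_n=(d-o(1))\log n$.
\end{theorem}

For bounded $\Gamma$ the test reads $\int e^{h}\,dQ<\infty$. For $\Gamma=\R^d$ it says that $Q$ lives on a polytope and has an atom at each vertex. For general memoryless classes on a countable alphabet, finite regret implies regret $o(n)$ \cite{BGG}. Inequality \eqref{eq:growth} gives logarithmic growth, with an optimal coefficient that is twice the classical one.

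The criterion for redundancy involves only $Z$. Define
\[
M_n=\inf_w\sup_{\beta\in\Gamma}\int_0^1\log\frac1{w\{\gamma\mid nB(\beta,\gamma)\le\varepsilon\}}\,d\varepsilon,
\]
where $w$ ranges over the probability measures on $\Gamma$.

\begin{theorem}\label{thm:red}
In every family and for every $n$,
\[
\tfrac14(C_n-2)\le M_n\le12(d+1)(C_n+2).
\]
In particular, $C_1<\infty$ if and only if $M_1<\infty$.
\end{theorem}

The functional $M_n$ is modelled on the majorizing measures of Fernique and Talagrand \cite{Talagrand}. Haussler and Opper \cite{HO} bound the redundancy of general classes by Hellinger entropy, with additional assumptions for the upper bounds. Theorem~\ref{thm:red} needs no such assumption, and its factor of order $d$ cannot be avoided. It implies that $C_1<\infty$ whenever $\Gamma$ is compact and $\Lambda$ has a modulus of continuity $\omega$ on $\Gamma$ with $\int_0^1\omega(t)t^{-1}dt<\infty$.

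Condition (5), in a stronger form, still controls the regret on every bounded parameter space, but only in low dimension.

\begin{theorem}\label{thm:three}
If $d\ge2$, $\Gamma$ is bounded and
\begin{equation}\label{eq:moment}
\sup_{\beta\in\Gamma}\int|x|^{(d-1)/2}\,dP_\beta<\infty,
\end{equation}
then $S<\infty$. No smaller exponent suffices. The implication
\[
\sup_{\beta\in\Gamma}D(\beta\Vert0)<\infty\ \Longrightarrow\ S<\infty
\]
holds for all $d$-dimensional families with bounded $\Gamma$ if and only if $d\le3$.
\end{theorem}

Both negative statements come from the full family whose base measure has density proportional to
\begin{equation}\label{eq:radial}
e^{-|x|}(1+|x|)^{-d},\qquad x\in\R^d.
\end{equation}
Its parameter space is the closed unit ball and its regret is infinite. For $d\ge6$ its Fisher information is bounded above and below, so its Jeffreys integral is finite. Hence \cite[Thm.~2]{GH} does not extend to all dimensions. Its Bhattacharyya distance is then also comparable to that of the Gaussian location family on the same ball, which has finite regret. So, unlike finite redundancy, finite regret cannot be decided from $B$ known up to constant factors.

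\section{Proofs}

Besides standard convex analysis we use three facts.

\emph{Data processing.} For every event $E$,
\begin{equation}\label{eq:dp}
D(P\Vert R)\ge P(E)\log\frac1{R(E)}-H_2(P(E)),
\end{equation}
where $H_2\le\log2$ is the binary entropy.

\emph{Centerpoints} \cite{Rado}. For every probability measure on $\R^d$ there is a point such that each closed half-space containing it has mass at least $1/(d+1)$.

\emph{Haussler's bound} \cite[Cor.~3]{Haussler95}. Suppose the subgraphs $\{(x,t)\mid g(x)>t\}$ of a class of measurable $[0,1]$-valued functions have VC dimension at most $V$. For every probability measure $R$ and $0<\varepsilon\le1$, the class contains an $\varepsilon$-net in $L^1(R)$ with at most $e(V+1)(2e/\varepsilon)^V$ elements. We recall that the subgraphs of the affine functions on $\R^d$ have VC dimension $d+1$, as do the half-spaces of $\R^d$.

\subsection{Two lemmas}

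Integrating over the half-space $\{x\mid\beta\cdot x\ge\beta\cdot a\}$ gives
\begin{equation}\label{eq:deep}
\Lambda(\beta)\ge\beta\cdot a+\log\dep(a).
\end{equation}
The first lemma says that (8) makes $\Lambda$ piecewise linear up to a bounded error. Its proof uses centerpoints as in the construction of weak $\varepsilon$-nets \cite{ABFK}.

\begin{lemma}\label{lem:linear}
If (8) holds, there are a finite set $A$ of deep points and $c<\infty$ with $\Lambda(\beta)\le\max_{a\in A}\beta\cdot a+c$ on $\Gamma$.
\end{lemma}

\begin{IEEEproof}
Let $e^{-B(\beta,\beta_0)}\ge\eta>0$ on $\Gamma$. For $0<\delta<1$ put $W_\beta=\{p_\beta>\delta\}$. This is an open half-space, or $\R^d$ if $\beta=0$. Cauchy--Schwarz on $W_\beta$ and on its complement gives
\[
\eta\le\sqrt{P_{\beta_0}(W_\beta)}+\sqrt\delta.
\]
Since $P_{\beta_0}\ll Q$, we can fix $\delta$ so small that this forces $Q(W_\beta)\ge\delta$ for all $\beta\in\Gamma$.

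By Haussler's bound there are $\gamma_1,\dots,\gamma_N\in\Gamma$ such that each $\beta\in\Gamma$ has an index $i$ with $Q(W_{\gamma_i}\setminus W_\beta)<\delta/(d+1)$. Let $a_i$ be a centerpoint of $Q(\cdot\mid W_{\gamma_i})$. Every closed half-space containing $a_i$ meets $W_{\gamma_i}$ in $Q$-mass at least $\delta/(d+1)$. So $a_i$ is deep, and it cannot lie in the complement of $W_\beta$. Hence $p_\beta(a_i)>\delta$, that is, $\Lambda(\beta)<\beta\cdot a_i-\log\delta$.
\end{IEEEproof}

The second lemma adapts the counting of support constraints in random convex programs \cite{CC}.

\begin{lemma}\label{lem:helly}
Inequality \eqref{eq:growth} holds in every family.
\end{lemma}

\begin{IEEEproof}
Let $\lambda$ be the product of $Q$ and Lebesgue measure on $\R^d\times(0,\infty)$. For $z=(x,t)$ put
\begin{align*}
F(z)&=\{\beta\in\Gamma\mid p_\beta(x)\ge t\}\\
&=\{\beta\in T\mid\Lambda(\beta)\le\beta\cdot x-\log t\}.
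\end{align*}
This set is closed and convex, because $\Lambda$ is convex and lower semicontinuous on $\R^d$. We have
\begin{equation}\label{eq:masses}
\lambda\{F\ne\emptyset\}=S,\qquad\lambda\{F\ni\beta\}=1\quad(\beta\in\Gamma).
\end{equation}
Let $E$ be the set of $(z_1,\dots,z_n)$ with $\bigcap_iF(z_i)\ne\emptyset$. For fixed $x_1,\dots,x_n$, its section contains the box $\prod_i(0,p_\beta(x_i)]$ for every $\beta\in\Gamma$. Therefore $S_n\le\lambda^n(E)$.

For $I\subseteq\{1,\dots,n\}$, let $b_I$ be the point of least norm in $\bigcap_{i\in I}F(z_i)$, when this set is nonempty. The graph of $F$ is closed, so the least norm is lower semicontinuous in the $z_i$. Thus $b_I$ has a Borel graph and is Borel.

On $E$ let $b=b_{\{1,\dots,n\}}$. The convex sets $\{\beta\mid|\beta|<|b|\}$, $F(z_1),\dots,F(z_n)$ have no common point. By Helly's theorem, some $d+1$ of them have none. The first set is among these, since all the others contain $b$. So $b=b_I$ for some $I$ with $|I|=d$. Consequently $E$ is covered by the $\binom nd$ events
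\[
\{b_I\text{ exists, and }b_I\in F(z_j)\text{ for all }j\notin I\}.
\]
Integrate first over the $z_j$ with $j\notin I$. By \eqref{eq:masses}, each event has measure at most $S^d$.
\end{IEEEproof}

\subsection{Theorem \ref{thm:main} and the implications in Theorem \ref{thm:converse}}\label{sec:main}

The corners play no role until the step $(9)\Rightarrow(10)$.

The implications $(10)\Rightarrow(1)$, $(10)\Rightarrow(5)\Rightarrow(4)$ and $(2)\Rightarrow(1)$ are immediate. Lemma~\ref{lem:helly} and $S_n\le S^n$ give $(1)\Rightarrow(2)$. The facts recalled in Section~I give $(1)\Rightarrow(3)\Leftrightarrow(4)\Leftrightarrow(6)$.

$(4)\Rightarrow(8)$. Suppose $B(\beta_k,0)\to\infty$, and let $E_k=\{p_{\beta_k}>1\}$. Both $Q(E_k)$ and $1-P_{\beta_k}(E_k)$ are at most $e^{-B(\beta_k,0)}$. Given $R$, remove from $E_k$ a $Q$-null set that carries the singular part of $R$. Then $R(E_k)\to0$ and $P_{\beta_k}(E_k)\to1$, so $D(P_{\beta_k}\Vert R)\to\infty$ by \eqref{eq:dp}.

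$(8)\Rightarrow(9)$. Take $A$ from Lemma~\ref{lem:linear}. By Fatou's lemma $Z$ is finite on $\bar\Gamma\subseteq T$, so $\Gamma$ is closed. Let $u\in K$, and let $a\in A$ maximize $u\cdot a$. Then
\[
s(u)=\lim_{t\to\infty}\Lambda(tu)/t\le u\cdot a.
\]
The set $\{u\cdot x\ge u\cdot a\}$ has mass at least $\dep(a)>0$. So $s(u)=u\cdot a$ and $m(u)\ge\min_{a'\in A}\dep(a')$.

$(7)\Leftrightarrow(9)$. The function $\varphi(t)=\Lambda(tu)$ is smooth and strictly convex on $[0,t_u)$, and
\[
D(0\Vert tu)=\varphi(t)-t\varphi'(0),\quad D(tu\Vert0)=t^2\Big(\frac{\varphi(t)}t\Big)'.
\]
Both are increasing in $t$, so the limits exist.

Suppose $t_u<\infty$. If the second limit is finite, $\varphi$ is bounded near $t_u$, so the first is finite too. Since $Z(tu)\to Z(t_uu)$, the first limit is finite exactly when $t_uu\in\Gamma$. The points $t_uu$ make up the boundary of $\Gamma$. Hence these directions together contribute the requirement that $\Gamma$ be closed.

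Suppose $t_u=\infty$, which means $u\in K$. The first limit is infinite by strict convexity. We claim that the second equals $-\log m(u)$. For $y<s(u)$ we have $P_{tu}\{u\cdot x>y\}\to1$. By \eqref{eq:dp}, the limit is at least $-\log Q\{u\cdot x>y\}$, and we let $y\uparrow s(u)$. Conversely, if $m(u)>0$ then $p_{tu}\le1/m(u)$ almost everywhere. This proves the claim, so these directions contribute the requirement $\inf_Km>0$.

$(9)\Rightarrow(10)$ \emph{when the corners are $v_1,\dots,v_k$.} Let $m\ge\delta>0$ on $K$. Choose $\rho$ with $Q\{|x|>\rho\}\le\delta/2$, and put $\kappa=\rho\max_j|v_j|$. Write $\beta\in\Gamma$ as $v+u$ with $v\in\conv\{v_1,\dots,v_k\}$ and $u\in K$. Integration over $\{u\cdot x=s(u),\,|x|\le\rho\}$ gives $Z(\beta)\ge\frac\delta2e^{s(u)-\kappa}$. On the support of $Q$ we have $u\cdot x\le s(u)$, and hence
\[
p_\beta(x)\le\frac{2e^\kappa}\delta e^{v\cdot x}\le\frac{2e^\kappa}\delta\sum_jZ(v_j)p_{v_j}(x).
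\]
The $v_j$ belong to $\Gamma$ because it is closed. This closes the cycle.

\emph{A single member.} Suppose that $P_{v_j}$ has a finite mean for all $j\ne1$. Let $R$, with density $r$, be the average of the $P_{v_j}$. Every $D(v_j\Vert v_1)$ is finite, so $D(R\Vert P_{v_1})<\infty$ by convexity. From $p_\beta\le c'r$ we get the uniform bound
\[
D(\beta\Vert v_1)\le\log c'+c'\int r\log_+(r/p_{v_1})\,dQ<\infty.
\]
This completes the proof of Theorem~\ref{thm:main}.

\emph{The left-truncated case.} There are at most two corners, and the left one has a finite mean, so (5) holds with a single member whenever it holds at all. Condition (7) of \cite{GH} asks that $D(\beta_0\Vert\beta)$ or $D(\beta\Vert\beta_0)$ have a finite limit at the right end of $\Gamma$, for some $\beta_0$. It follows from our (7). It implies (8), because by Jensen's inequality $2B$ is at most either divergence, and $B(\cdot,\beta_0)$ is bounded away from the right end. So \cite[Thm.~1]{GH} is recovered.

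\subsection{The families in Theorem \ref{thm:converse}}

Assume first that $G$ contains no line, and let $h$ be its support function. The complement of $G$ is a countable union of open half-spaces. So there are $y_1,y_2,\ldots\ne0$ with $h(y_i)<\infty$ and
\[
G=\{\beta\mid\beta\cdot y_i\le h(y_i)\text{ for all }i\}.
\]
The $y_i$ span $\R^d$. Write $\delta_x$ for the point mass at $x$, and put
\[
N_0=\delta_0+\sum_{i,j\ge1}2^{-i-1}j^{-2}\delta_{jy_i},\qquad\nu_0=e^{-h}N_0.
\]
The mass of $N_0$ is less than $2$. For $\beta\in G$ we have $e^{\beta\cdot x}\nu_0\le N_0$. For $\beta\notin G$ we have $\int e^{\beta\cdot x}d\nu_0=\infty$.

The exposed points of $G$ are dense in its extreme points \cite[Thm.~18.6]{Rockafellar}, so there are infinitely many. Choose exposed points $b_1,b_2,\ldots$ that are the centres of pairwise disjoint closed balls $U_k$ of positive radius. Let $b_k$ be the unique maximizer of $\beta\cdot u_k$ on $G$. By compactness of $G\cap\partial U_k$, and then by convexity, there is $\eta_k>0$ with
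\[
\beta\cdot u_k\le h(u_k)-\eta_k\qquad(\beta\in G\setminus U_k).
\]
Given numbers $\varepsilon_k>0$, choose $r_k>0$ so large that
\[
\theta_k:=\varepsilon_ke^{-r_k\eta_k}\le2^{-k}e^{-k/\varepsilon_k}.
\]
Arrange also that the points $x_k=r_ku_k$ are distinct and are not atoms of $N_0$. Set
\[
\nu=\nu_0+\sum_k\varepsilon_ke^{-h(x_k)}\delta_{x_k},\qquad N=N_0+\sum_k\theta_k\delta_{x_k}.
\]
The mass $|N|$ is at most $3$.

For $\beta\in G$, the measure $e^{\beta\cdot x}\nu$ gives $x_k$ a mass of at most $\varepsilon_k$, with equality for $\beta=b_k$. That mass is at most $\theta_k$ if $\beta\notin U_k$. The total mass is at least $1$. It is at most $3+\varepsilon_k$ if $\beta\in U_k$, and at most $3$ if $\beta$ is in none of the balls. Thus $\nu$ normalizes to a probability measure $Q$ with $\Gcan=G$, and
\begin{gather*}
P_\beta\le N\ \text{ off }\{x_k\mid\beta\in U_k\},\\
P_\beta\{x_k\}\le\varepsilon_k,\qquad P_{b_k}\{x_k\}\ge\frac{\varepsilon_k}{3+\varepsilon_k}.
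\end{gather*}
Here the exceptional set has at most one point.

(a) Take $\varepsilon_k=2^{-k}$. Then $S\le|N|+\sum_k\varepsilon_k\le4$. If $R$ is a finite mixture of members, then $R\{x_k\}\le\theta_k$ for all large $k$. By \eqref{eq:dp}, $D(P_{b_k}\Vert R)\ge k/4-\log2$ for these $k$.

(b) Take $\varepsilon_k=1/\log(k+2)$. Then $S\ge\sum_k\varepsilon_k/4=\infty$. The distribution
\[
R=\frac N{2|N|}+\sum_k\frac{\delta_{x_k}}{2k(k+1)}
\]
satisfies, for every $\beta\in G$,
\[
D(P_\beta\Vert R)\le\log6+\sup_k\varepsilon_k\log(2k(k+1))\le\log6+3.
\]
For the growth of $C_n$, let $E_k$ be the event that $x_k$ occurs among $n$ outcomes. Any distribution $R$ on samples has $\sum_kR(E_k)\le n$, so $R(E_k)\le ne^{-n}$ for some $k\le\lceil e^n\rceil$. For this $k$ we have $\varepsilon_k\ge1/(2n)$, hence $P_{b_k}^n(E_k)\ge1-e^{-1/8}$. By \eqref{eq:dp},
\[
C_n\ge(1-e^{-1/8})(n-\log n)-\log2.
\]

(c) Take $\varepsilon_k=1$. Every member gives the origin mass at least $1/4$, so $B\le\log4$. But $P_{b_k}\{x_k\}\ge1/4$, while $R\{x_k\}\to0$ for every distribution $R$. So $C_1=\infty$ by \eqref{eq:dp}.

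(d) Take $\varepsilon_k=k$. Every atom $x$ of $Q$ has $h(x)<\infty$, so $u\cdot x\le0$ for $u\in K$. Hence $m(u)\ge Q\{0\}$ on $K$, and (9) and (7) hold. For every $\beta_0$ we have $P_{\beta_0}\{x_k\}\to0$, while $P_{b_k}\{x_k\}\to1$. So $B(b_k,\beta_0)\to\infty$.

If $G$ contains lines, write it in orthonormal coordinates as $G'\times\R^l$, where $G'$ contains no line. Take the product of the measure built for $G'$ with the uniform distribution on $\{0,1\}^l$. The densities of the second factor's family are at most $2^l$. So that factor satisfies (1), (3), (8) and (9), and these conditions pass to products. All the failures and lower bounds persist, as one sees by passing to the first marginal. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:regret}}

For a finite set $A$, the minimax theorem \cite[Cor.~37.3.2]{Rockafellar} gives
\[
\sigma_A(x):=\sup_{\beta\in\Gamma}\Big(\beta\cdot x-\max_{a\in A}\beta\cdot a\Big)=\min_{a\in\conv A}h(x-a).
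\]
If the points of $A$ are deep, \eqref{eq:deep} shows that $\sup_\beta p_\beta$ is at most a constant times $e^{\sigma_A}$. So \eqref{eq:test} implies $S<\infty$. Conversely, $S<\infty$ implies (8). Lemma~\ref{lem:linear} then supplies $A$ with $\sup_\beta p_\beta\ge e^{\sigma_A-c}$, which gives \eqref{eq:test}. Inequality \eqref{eq:growth} is Lemma~\ref{lem:helly}.

For the last claim, take on the line the base measure with mass
\[
q_k=\frac1{2\log(k+2)}-\frac1{2\log(k+3)}
\]
at $4^k$ for $k\ge1$, and the remaining mass at $0$. (We do not recentre the parameter here.) The $q_k$ decrease and sum to less than $1/2$, so $q_k\le1/(2k)$. We have $\Gcan=(-\infty,0]$ and $1/2\le Z\le1$ there, so $S\le2$. For $\beta=-4^{-k}$,
\begin{gather*}
P_\beta\{4^k\}\ge q_k/e,\\
P_\beta[4^k,\infty)\le2q_k(e^{-1}+e^{-4}+e^{-16}+\cdots)\le q_k.
\end{gather*}
For $k\ge n$, the event $\{\max_ix_i=4^k\}$ therefore has $P_\beta^n$-probability at least
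\[
n(q_k/e)(1-q_k)^{n-1}\ge nq_k/(2e).
\]
These events are disjoint, so $S_n\ge n/(4e\log(n+2))$. Shtarkov integrals multiply over products of families. The product of $d$ copies has an orthant as parameter space and has the required growth. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:red}}

We treat $n=1$. The same proof applies to general $n$, with $Q^n$, $x_1+\dots+x_n$ and $n\Lambda$ in place of $Q$, $x$ and $\Lambda$.

For $P_\beta\ll R$ let $f_\beta=dP_\beta/dR$ and
\[
\tau(s)=\int(f_\beta-e^s)_+\,dR,\qquad s\ge0.
\]
This function is nonincreasing, with values in $[0,1]$ and limit $0$. The divergence is the $R$-integral of $f_\beta\log f_\beta-f_\beta+1$. This integrand lies in $[0,1]$ where $f_\beta\le1$, and its integral over $\{f_\beta>1\}$ is $\int_0^\infty\tau$. Hence
\begin{equation}\label{eq:layer}
\int_0^\infty\tau(s)\,ds\le D(P_\beta\Vert R)\le1+\int_0^\infty\tau(s)\,ds.
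\end{equation}
For given $w$ and $\beta$, write $\ell(\varepsilon)=-\log w\{\gamma\mid B(\beta,\gamma)\le\varepsilon\}$.

\emph{First inequality.} Given $w$, let $R=\int P_\gamma\,dw$, with $Q$-density $r$. Fix $\beta$, and fix $\varepsilon$ with $\ell(\varepsilon)<\infty$. Let $r_\varepsilon$ be the density of the mixture under $w$ conditioned on $\{B(\beta,\cdot)\le\varepsilon\}$. Then $r_\varepsilon\le e^{\ell(\varepsilon)}r$, and by concavity $\int\sqrt{p_\beta r_\varepsilon}\,dQ\ge e^{-\varepsilon}\ge1-\varepsilon$. Since $a-2b\le2(\sqrt a-\sqrt b)^2$ for $a,b\ge0$,
\[
\tau(\ell(\varepsilon)+\log2)\le2\int(\sqrt{p_\beta}-\sqrt{r_\varepsilon})^2dQ\le4\varepsilon.
\]
So $\{s\mid\tau(s)>y\}$ has length at most $\ell(y/4)+\log2$. Integrating over $y\in(0,1)$ and using \eqref{eq:layer} gives $D(P_\beta\Vert R)\le2+4\int_0^1\ell$. Thus $C_1\le2+4M_1$.

\emph{Second inequality.} Let $R$ satisfy $D(P_\beta\Vert R)\le c<\infty$ on $\Gamma$. Then $Q\ll R$, and $f_\beta=qp_\beta$ with $q=dQ/dR$. For an integer $L\ge1$ consider the functions $g_\beta=\min(e^{-L}f_\beta,1)$. Whether $g_\beta(x)>t$ can depend on $\beta$ only if $q(x)>0$ and $0<t<1$. In that case the inequality reads
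\[
\beta\cdot x-\Lambda(\beta)>L+\log(t/q(x)).
\]
So the subgraphs have VC dimension at most $d+1$. By Haussler's bound there is a finite set $\Gamma_L\subseteq\Gamma$ that indexes an $e^{-2L}$-net of the $g_\beta$ in $L^1(R)$, with
\[
2^L|\Gamma_L|\le2^Le(d+2)(2e^{1+2L})^{d+1}\le e^{6(d+1)L}.
\]
Let $w$ be the mixture, with weights $2^{-L}$, of the uniform distributions on the sets $\Gamma_L$.

Fix $\beta$, and let $\gamma\in\Gamma_L$ index its approximation in the net. Since $f_\gamma\ge e^Lg_\gamma$,
\begin{align*}
1-e^{-B(\beta,\gamma)}&\le\int(f_\beta-f_\gamma)_+\,dR\\
&\le\tau(L)+e^L\!\int|g_\beta-g_\gamma|\,dR\\
&\le\tau(L)+e^{-L}=:\rho_L.
\end{align*}
If $2\rho_L\le\varepsilon\le1$, then $B(\beta,\gamma)\le-\log(1-\varepsilon/2)\le\varepsilon$, and so $\ell(\varepsilon)\le6(d+1)L$. Taking the least such $L$ gives
\[
\ell(\varepsilon)\le6(d+1)\big(1+\#\{L\ge1\mid2\rho_L>\varepsilon\}\big).
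\]
By \eqref{eq:layer}, $\sum_{L\ge1}\rho_L\le c+1$. Therefore
\[
\int_0^1\ell(\varepsilon)\,d\varepsilon\le6(d+1)(2c+3)\le12(d+1)(c+2).
\]
Letting $c\downarrow C_1$ proves the theorem. \hfill$\blacksquare$

To see that a factor of order $d$ is needed, take the Gaussian location family on the unit ball. There $C_1\le1/2$ and $B(\beta,\gamma)=|\beta-\gamma|^2/8$. At least $2^d$ disjoint closed balls of radius $1/4$ have their centres in $\Gamma$, and one of them has $w$-mass at most $2^{-d}$. So $M_1\ge(d\log2)/128$.

For the remark on the modulus of continuity, let $w$ be uniform on $\Gamma$ and let $\rho$ be the diameter of $\Gamma$. For $0<t\le1$, the set $\beta+t(\Gamma-\beta)$ has mass $t^d$, and $B(\beta,\cdot)\le\omega(\rho t)$ on it. So $\ell(\varepsilon)>s$ implies $\varepsilon<\omega(\rho e^{-s/d})$. This gives $M_1\le d\int_0^\rho\omega(t)t^{-1}dt$.

\subsection{Proof of Theorem \ref{thm:three}}

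Let $|\beta|\le\rho$ on $\Gamma$. By Jensen's inequality, $Z$ is bounded away from $0$ on $\Gamma$. Assume \eqref{eq:moment}. By Markov's inequality there is $r$ with $P_\beta\{|x|\le r\}\ge1/2$ for all $\beta\in\Gamma$, so $Z\le2e^{\rho r}$ on $\Gamma$. By Fatou's lemma, $\Gamma$ is compact.

We use Dudley's device for approximating convex bodies \cite{Dudley}. Let $\pi$ be the image, under the nearest-point map to $\Gamma$, of the uniform distribution on the sphere of radius $2\rho$. Write $x=|x|u$ with $|u|=1$, and let $b\in\Gamma$ maximize $b\cdot u$. The ray from $b$ in direction $u$ meets the sphere at a point $y=b+tu$ with $t\ge\rho$. Let $y'$ be any point of the sphere and $b'$ its nearest point in $\Gamma$. Then $(y'-b')\cdot(b-b')\le0$, so
\begin{align*}
tu\cdot(b-b')&\le(y-y')\cdot(b-b')-|b-b'|^2\\
&\le|y-y'|^2/4.
\end{align*}
If $|y-y'|\le\rho(1+|x|)^{-1/2}$, this gives $b'\cdot x\ge h(x)-\rho/4$. Such $y'$ fill at least a fraction $c_d(1+|x|)^{-(d-1)/2}$ of the sphere, where $c_d>0$. Hence
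\[
e^{h(x)}\le c_d^{-1}e^{\rho/4}(1+|x|)^{(d-1)/2}\int e^{\beta\cdot x}\,d\pi(\beta).
\]
Integrate against $Q$, and use \eqref{eq:moment} and the upper bound on $Z$. We get $\int e^h\,dQ<\infty$, so $S<\infty$.

Now assume that $\Gamma$ is bounded and $\sup_\beta D(\beta\Vert0)<\infty$. For $d=1$, Theorem~\ref{thm:main} gives $S<\infty$. In general (8) holds, so $\Lambda$ is bounded on $\Gamma$ by Lemma~\ref{lem:linear}. Therefore $\int\beta\cdot x\,dP_\beta=D(\beta\Vert0)+\Lambda(\beta)$ is bounded. The negative part of $\beta\cdot x$ has integral at most $1/(eZ(\beta))$, so $\int(\beta\cdot x)_+dP_\beta$ is bounded as well. Since $0$ is interior to $\Gamma$, there is $\kappa>0$ with $\int|x|e^{\kappa|x|}dQ<\infty$. Splitting according to whether $\beta\cdot x\ge\kappa|x|$ gives
\[
\int|x|\,dP_\beta\le\frac1\kappa\int(\beta\cdot x)_+dP_\beta+\frac{\int|x|e^{\kappa|x|}dQ}{Z(\beta)}.
\]
So the first absolute moments are bounded. This implies \eqref{eq:moment} for $d=2$ and $d=3$.

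Finally, consider \eqref{eq:radial} with $d\ge2$. Clearly $Z(\beta)=\infty$ for $|\beta|>1$. The average of $e^{\beta\cdot x}$ over the sphere $|x|=r$ increases with $|\beta|$. For $|\beta|=1$ it is a constant times
\[
\int_{-1}^1e^{rt}(1-t^2)^{(d-3)/2}dt=O\big(e^r(1+r)^{-(d-1)/2}\big).
\]
Uniformly in $|\beta|\le1$, and for $\alpha\ge0$, it follows that
\[
\int(1+|x|)^\alpha e^{\beta\cdot x}dQ\le c\int_0^\infty(1+r)^{\alpha-1-(d-1)/2}dr.
\]
The right side is finite for $\alpha<(d-1)/2$. Thus $\Gcan$ is the closed unit ball and $Z$ is bounded on it. By symmetry $Z\ge1$, so all moments of order below $(d-1)/2$ are bounded over the family. On the other hand, $S$ is at least a positive multiple of $\int(1+|x|)^{-d}dx=\infty$. For $d\ge4$ we may take $\alpha=1$, and then $D(\beta\Vert0)\le\int|x|\,dP_\beta$ is bounded. \hfill$\blacksquare$

For $d\ge6$ we may take $\alpha=2$, so the covariance matrices are bounded above. They are also bounded below, because the Lebesgue densities of the members are uniformly bounded below on $\{|x|\le1\}$. This justifies the closing remarks of Section~II.

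\end{document}
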